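# On random variate generation for random walks on groups of polynomial growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the position after $n$ steps of a random walk with finitely supported steps on a virtually nilpotent group can be generated exactly, in expected time bounded uniformly in $n$. No symmetry, centring or aperiodicity is needed. The bound depends upon the group and the step distribution. For rational step probabilities and a machine with words of $O(\log n)$ bits, this is a characterization: such a generator exists if and only if the steps generate a virtually nilpotent group. The method is rejection, based upon a complex integral representation of the probabilities and extrapolation from short walks.

## 1. Introduction

The convolution powers of a probability measure $\mu$ on a group are the laws of the products $g_1g_2\cdots g_n$ of independent draws from $\mu$. On the line they include, for integer parameters, the binomial, gamma and generalized hyperbolic secant (GHS) families. Forming the product takes time proportional to $n$. Devroye (1993) removed this dependence for the GHS family, whose density is given through gamma functions of a complex argument. We adopt his two requirements:

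(i) The output has exactly the desired law.

(ii) The expected running time is bounded uniformly in $n$.

The hyperbolic secant law itself comes from a non-commutative group. It is the limit law of the central coordinate of a random walk on the Heisenberg group. This suggests asking on which groups (i) and (ii) can be met together.

We answer this question for finitely supported $\mu$. Both requirements can be met whenever the support generates a virtually nilpotent group, that is, a group with a nilpotent subgroup of finite index. The steps may even be driven by a finite irreducible Markov chain (Theorem 1). On a machine with words of $O(\log n)$ bits the construction still works for rational probabilities, and no other group is possible (Theorem 2). By Gromov (1981), the groups in question are exactly those of polynomial growth. We also obtain uniformly fast exact generators for the null distributions of several rank statistics, when the number of samples is fixed and their sizes are comparable (Theorem 3).

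Two models of computation are used.

- In the *real model*, arithmetic, comparisons, integer parts, square roots, array accesses and uniform $[0,1]$ variates take unit time.
- In the *word model*, a word has a fixed multiple of $\log(n+2)$ bits. Integer arithmetic, comparisons, shifts, locating the leading bit, array accesses and drawing a word of fair bits take unit time. Longer numbers and addresses occupy several words.

Our time bounds depend upon the steps and upon a lower bound $\delta$ for their probabilities. We do not prove uniformity as $\delta\downarrow0$. The constants are large, and no claim of practical speed is made.

We first look at the Heisenberg walk. Sections 3 to 6 treat one universal walk, to which all the others are reduced in Section 7. The proofs are in Section 8.

## 2. The Heisenberg walk

In a commutative group only the number of times each step occurs matters. One multinomial variate suffices, and uniformly fast generators for it are classical (Devroye, 1986). Devroye (1988) used local limit theorems to generate more general sums of real random variables in constant expected time.

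Now consider the simple random walk on $\mathbb Z^2$ together with the signed area $\mathcal A_n$ between the path and its chord. This is a random walk on the Heisenberg group. By Lévy's area formula, $4\mathcal A_n/n$ converges to the law with characteristic function $\operatorname{sech}t$. The step counts no longer determine the outcome, and the obvious methods all fail:

(a) Simulating the steps takes linear time. Halving $n$ does not help, since the halves must be generated independently.

(b) Tabulating the law takes time polynomial in $n$.

(c) Sampling the Brownian limit, as in Gaines and Lyons (1994), gives the wrong law for finite $n$.

We know of no earlier generator satisfying (i) and (ii) for this walk.

The closest earlier results are local limit theorems. Alexopoulos (2002) treated centred walks on discrete groups of polynomial growth. Diaconis and Hough (2021) and Hough (2019) bounded characteristic functions on nilpotent groups by rearranging pieces of the path and applying the Cauchy–Schwarz inequality repeatedly. Bénard and Breuillard (2023) extended that approach to walks with drift. We borrow the rearrangement device. A limit theorem does not suffice for exact generation, however. For a given $n$ we need the probabilities to every accuracy, at a cost that does not depend on $n$.

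## 3. The free nilpotent walk

Fix an integer $s\ge1$, a number $\delta>0$, and a finite strongly connected directed multigraph with vertex set $\mathcal V$ and a loop at a vertex $o$. Let $V_0=o,V_1,V_2,\dots$ be a Markov chain on this graph in which every edge has transition probability at least $\delta$. The letters $c,C$ denote positive constants that may change from line to line. They depend only upon the graph, $s$, $\delta$, and any exponents fixed in the statement at hand.

Choose a spanning tree of the underlying undirected graph. Number the other edges $1,\dots,k$, with the loop at $o$ first. The case $k=1$ is trivial, so let $k\ge2$.

Let $T$ be the algebra of real polynomials in non-commuting variables $e_1,\dots,e_k$, with terms of degree above $s$ discarded. Let $I$ be the ideal of elements without constant term. Let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s$ be the Lie algebra generated by the $e_a$. The elements $\exp e_a$ generate the free nilpotent group $\Gamma$ of class $s$. Label edge $a$ with $\exp e_a$, and label tree edges with $1$. The *free nilpotent walk* $S_n$ is the product of the labels of the first $n$ edges traversed.

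Write $u(\gamma)\in\mathbb Z^k$ for the part of degree one of $\gamma\in\Gamma$. Thus $u(S_n)$ counts the traversals of non-tree edges. An integer circulation on the graph is determined by its values on these edges. The sum of its values over all edges is therefore an integer linear form $\lambda$ on $\mathbb Z^k$. We have
$$\lambda(e_1)=1,\qquad \lambda(u(S_n))=n-h(V_n),$$
where $h(v)$ is the signed length of the tree path from $o$ to $v$. Let $\tau\in\mathbb R^k$ list the stationary frequencies of the non-tree edges. It is found by solving a linear system, and $\lambda(\tau)=1$.

Put $e_a'=e_a-\lambda(e_a)e_1$ for $a\ge2$. We give $\mathfrak g$ the Lyndon basis built from $e_1,e_2',\dots,e_k'$ (Reutenauer, 1993). The basis elements other than $e_1$ span
$$\ker\lambda\oplus\mathfrak g_2\oplus\dots\oplus\mathfrak g_s,$$
which we identify with $\mathbb R^D$. Define
$$X(\gamma)=\log\gamma-\lambda(u(\gamma))\,\tau\in\mathbb R^D,\qquad X_n=X(S_n).$$
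It suffices to generate $(V_n,X_n)$. When $V_n=v$, the vector $X_n$ lies in
$$\Lambda=\Lambda_{n,v}=\{X(\gamma):\ \gamma\in\Gamma,\ \lambda(u(\gamma))=n-h(v)\}.$$

The drift has size $n$ and the fluctuations have size $\sqrt n$. Accordingly, define automorphisms $\Delta_t$ and $A_t$ of $T$ by
$$\Delta_te_1=te_1,\qquad A_te_1=t\tau,\qquad \Delta_te_a'=A_te_a'=\sqrt t\,e_a'.$$
Then $A_t=A_1\Delta_t$ and $A_n^{-1}=\Delta_{\ell/n}A_\ell^{-1}$. Both maps preserve $\mathbb R^D$. There $\Delta_t$ is diagonal, with entries $t^{\nu_i/2}$ for integers $1\le\nu_i\le2s$. The matrix of $A_1$ is unitriangular when the basis is ordered by the number of occurrences of $e_1$. Hence the determinant of $A_n$ on $\mathbb R^D$ is $d_n=\prod_i n^{\nu_i/2}$. We put $Y_n=A_n^{-1}X_n$.

The set $\Lambda$ need not be a translate of a lattice, but it has the two properties of a lattice that we need. Write $\chi(t)=\exp(2\pi it)$ and $Q=[-\frac12,\frac12]^D$.

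**Lemma W1.** *For $x,x'\in\Lambda$, the integral $\int_Q\chi(\xi\cdot(x'-x))\,d\xi$ is $1$ if $x=x'$ and $0$ otherwise. For each $N\in\mathbb Z^D$ there is exactly one $x(N)\in\Lambda$ with $\lfloor x(N)\rfloor=\lfloor A_1N\rfloor$. The map $N\mapsto x(N)$ is a bijection onto $\Lambda$, computable in bounded time in the real model.*

Let $\omega_1,\omega_2,\dots$ be the label products along the successive excursions from $o$. They are i.i.d. We write $\|\cdot\|_r$ for the $L^r$ norm.

**Lemma W2.** *Fix $r\ge2$. Let $W$ be either $\omega_1\cdots\omega_\ell$ or the label product along $\ell$ steps of the chain started at any vertex. Then $\|A_\ell^{-1}W\|_r\le C$. For $n\ge\ell$,*
$$\|A_n^{-1}(W-1)\|_r\le C\sqrt{\ell/n}.$$
*In particular, each moment of $Y_n$ is bounded uniformly in $n$.*

## 4. Properties of $f$

For $x\in\Lambda_{n,v}$ define
$$f(v,x)=d_n\,\mathbf P\{V_n=v,\ X_n=x\},\qquad y=A_n^{-1}x .$$
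Lemma W1 gives the representation
$$f(v,x)=\int_{A_n^{\mathsf T}Q}\varphi(\eta)\,\chi(-\eta\cdot y)\,d\eta,\qquad \varphi(\eta)=\mathbf E[\chi(\eta\cdot Y_n);\,V_n=v].\tag{1}$$
The main estimate holds on the whole domain of integration.

**Lemma F1.** *Fix $K$. For all $n$, $v$ and $\eta\in A_n^{\mathsf T}Q$, we have $|\varphi(\eta)|\le C(1+|\eta|)^{-K}$.*

It follows that a point probability is very nearly a smooth average. Given an integer $K\ge1$, put $r=K+D$ and $\kappa(z)=\prod_{i=1}^D\kappa_1(z_i)$. Here $\kappa_1(t)$ vanishes outside $[-1,1]$ and equals $(1-t^2)^{4r+1}$ times a polynomial inside. The polynomial is chosen so that $\kappa_1$ has integral $1$ and vanishing moments of orders $1,\dots,K-1$.

**Lemma F2.** *If $R\ge1$ and $n\ge R^4$, then*
$$\left|f(v,x)-\mathbf E\big[R^D\kappa(R(Y_n-y));\,V_n=v\big]\right|\le CR^{-K}.$$

**Lemma F3.** *Fix $K$. For all $n$, $v$ and $x\in\Lambda_{n,v}$, we have $f(v,x)\le C(1+|y|)^{-K}$.*

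## 5. The rejection method for the free nilpotent walk

Let $\sigma$ be an integer in $[\sqrt n,2\sqrt n]$. Put $\mathrm{Box}_0=\emptyset$ and, for $j\ge1$,
$$\mathrm{Box}_j=\{N\in\mathbb Z^D:\ -2^j\sigma^{\nu_i}\le N_i<2^j\sigma^{\nu_i}\text{ for all }i\}.$$
Since $A_n^{-1}x(N)=\Delta_{1/n}N+O(1)$, Lemma F3 provides an integer constant $C^*$ such that
$$f(v,x(N))\le C^*2^{-(D+1)j}\qquad(N\in\mathrm{Box}_j\setminus\mathrm{Box}_{j-1}).\tag{2}$$

**Rejection method for the free nilpotent walk**

```
repeat
    generate a uniform random vertex v
    generate J with P{J = j} = 2^(-j), j >= 1
    generate N uniformly in Box_J, and U uniformly on [0,1]
    if N is in Box_(J-1)
        then Accept <- False
        else x <- x(N)
             Accept <- [ U < 2^((D+1)J) f(v,x) / C* ]
until Accept
return (v,x)
```

**Lemma R1.** *The output is distributed as $(V_n,X_n)$. The expected number of iterations is at most $C$.*

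## 6. Evaluation of $f$

The acceptance test remains. Put $C_0=s\dim T+1$. The coefficients of $s!\,S_t$ are integers in $[0,s!\,t^s]$, so the law of $(V_t,S_t)$ can be tabulated step by step in time $Ct^{C_0}$. We cannot afford this for $t=n$. Instead we tabulate a few short walks and extrapolate. Extrapolation in the number of steps is familiar from the weak approximation of diffusions (Talay and Tubaro, 1990). The version below requires no limiting process.

Fix $r\ge1$ and a vertex $v$. For integers $m\ge1$ and $0\le b<m$, and a function $g$ on $\mathbb R^D$, define
$$\Phi(\ell)=\mathbf E\big[g(A_{m\ell}^{-1}X_{m\ell+b});\,V_{m\ell+b}=v\big].$$
Let $L_1,\dots,L_r$ be the Lagrange basis polynomials for the nodes $1,1/2,\dots,1/r$.

**Lemma E1.** *Suppose that $g$ has continuous derivatives of orders $0,\dots,4r$, all bounded by $M$. If $\ell\ge(r+1)^2m^4$, then*
$$\Big|\Phi(\ell)-\sum_{i=1}^rL_i\big(m^2/\sqrt\ell\big)\,\Phi(i^2m^4)\Big|\le CMm^{-r}.$$

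We use this with $K$, $r$ and $\kappa$ as in Section 4, and with
$$m=R^5,\qquad n=m\ell+b,\qquad g(z)=R^D\kappa\big(R(\Delta_{m\ell/n}z-y)\big).\tag{3}$$
Then $\Phi(\ell)$ is the average in Lemma F2, and $M\le CR^{D+4r}$. The two errors add up to at most $C_1R^{-K}$ for a constant $C_1$.

**Evaluation of $f(v,x)$ to within $\varepsilon$**

```
R <- the least of 1, 2, 4, ... with C_1 R^(-K) <= eps
m <- R^5,  l <- floor(n/m),  b <- n - m l
if l < (r+1)^2 m^4
    then tabulate the walk of length n and return f(v,x)
    else for i = 1,...,r:
             tabulate the walk of length i^2 m^5 + b
             compute Phi(i^2 m^4), with g as in (3)
         return the sum over i of L_i(m^2 / sqrt(l)) Phi(i^2 m^4)
```

In both branches the tabulated walks have length at most $CR^{25}$. The time is thus at most $CR^{25C_0}$, and the exponent does not depend upon $K$. Taking $K=25C_0(2D+2)$ proves the following.

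**Lemma E2.** *For $0<\varepsilon\le1$, the value $f(v,x)$ can be computed to within $\varepsilon$ in time $C\varepsilon^{-1/(2D+2)}$ in the real model.*

The test $U<\alpha$, where $\alpha=2^{(D+1)J}f(v,x)/C^*$, is now decided exactly, as in the series method (Devroye, 1986).

```
for i = 1, 2, ...
    evaluate f to within 2^(-i-(D+1)J), giving an estimate alpha_i of alpha
    U_i <- U truncated to i binary places
    if |U_i - alpha_i| > 2^(1-i) then return [ U_i < alpha_i ]
```

**Lemma E3.** *The test is decided correctly with probability one. The expected time of the complete generator for $(V_n,X_n)$ is at most $C$ in the real model.*

## 7. Groups of polynomial growth

A finitely generated virtually nilpotent group $G$ has a normal subgroup $G_0$ of finite index that is isomorphic to a group of unitriangular integer matrices (Segal, 1983). Fix coset representatives. Each element of $G$ is then uniquely such a matrix times a representative. Our generators return the matrix and the index of the representative.

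**Theorem 1.** *Fix $\delta>0$ and a finite strongly connected directed multigraph with a starting vertex, whose edges are labelled with elements of a finitely generated virtually nilpotent group. There is an algorithm in the real model with the following property. Given $n$ and transition probabilities of at least $\delta$ for all edges, it returns the vertex reached after $n$ steps and the product of the $n$ labels, with exactly their joint law. Its expected time is bounded by a constant depending only upon the labelled graph and $\delta$.*

*For any fixed positive rational transition probabilities, this can also be done in the word model, in expected time bounded uniformly in $n$.*

A graph with one vertex gives the convolution powers of an arbitrary finitely supported measure. The class of groups cannot be enlarged.

**Theorem 2.** *Let $\mu$ be a finitely supported probability measure with rational weights on an arbitrary group. The following are equivalent:*

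(a) *The support of $\mu$ generates a virtually nilpotent group.*

(b) *In the word model, $\mu^{*n}$ can be generated exactly in expected time bounded uniformly in $n$.*

(c) *The law $\mu^{*n}$ can be generated exactly from an expected number $O(\log(n+2))$ of fair bits.*

*In (b) and (c), any encoding of the group elements is allowed.*

The new implication is from (a) to (b). That from (c) to (a) combines Gromov's theorem with a standard argument relating the spread of a random walk to volume growth (see Varopoulos, Saloff-Coste and Coulhon, 1992). It does not need rational weights.

Because our estimates concern individual probabilities, we can also condition on the letter counts.

**Theorem 3.** *Fix $k,s\ge2$ and $\delta>0$. Consider a uniformly random word of length $n$ with $n_a$ copies of the letter $a$, where $n_a\ge\delta n$ for $a=1,\dots,k$. For every word of length at most $s$, count its occurrences as a subsequence. In the real model, all these counts can be generated jointly and exactly, in expected time bounded in terms of $k,s,\delta$.*

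**Remark: rank statistics.** Under the null hypothesis, the sample labels of pooled and sorted continuous data form such a word. The Mann–Whitney, Kruskal–Wallis and Jonckheere–Terpstra statistics are functions of the counts with $s=2$. The two-sample Cramér–von Mises statistic is a function of the counts with $s=3$.

## 8. Proofs

We use three facts. For the results quoted in (A) and (B), see Magnus, Karrass and Solitar (1966, Chapter 5) and Reutenauer (1993).

**(A)** As $\gamma$ ranges over the elements of $\Gamma$ whose logarithm has no terms of degree below $j$, the degree $j$ part of $\log\gamma$ ranges over the vectors of $\mathfrak g_j$ with integer coordinates. These vectors are the integer combinations of brackets $[u_j,[\dots,[u_2,u_1]\dots]]$ with $u_i\in\mathbb Z^k$.

**(B)** On $\exp\mathfrak g$, the product of the coefficients of two words of total length at most $s$ equals the sum of the coefficients of their shuffles. Hence $\log$ agrees on $\exp\mathfrak g$ with a fixed linear map on $T$ that preserves degrees. Applying it to $\exp z$ with $z\in\mathfrak g_j$ shows that this map is the identity on $\mathfrak g_j$.

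**(C)** Every vector of $\mathbb Z^k$ is the difference of the count vectors of two closed paths at $o$. To see this, choose directed paths $\alpha_v$ from $o$ to $v$ and $\beta_v$ from $v$ to $o$. For an edge $e$ from $v$ to $v'$, the formal sum $\alpha_v+e-\alpha_{v'}$ is the difference of the closed paths $\alpha_ve\beta_{v'}$ and $\alpha_{v'}\beta_{v'}$. Every integer circulation is an integer combination of these sums. In particular, a fixed finite set of excursions, each of probability at least $c$, has count vectors that generate $\mathbb Z^k$.

From any vertex, the chain is at $o$ after $|\mathcal V|$ steps with probability at least $\delta^{|\mathcal V|}$. Thus excursion lengths have uniformly exponential tails. For the same reason, the eigenvalues other than $1$ of the transition matrix $P$ have modulus at most $1-c$.

**Proof of Lemma W1.** Let $x=X(\gamma)$ and $x'=X(\gamma')$ be distinct points of $\Lambda$ that first differ in degree $j$. The leading part of $\log(\gamma'\gamma^{-1})$ is the degree $j$ part of $x'-x$. By (A), some coordinate of $x'-x$ is a nonzero integer. This gives the integral formula. It also shows that each cube $N'+[0,1)^D$, $N'\in\mathbb Z^D$, contains at most one point of $\Lambda$.

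To find such a point, begin with $\gamma=\prod_a\exp(c_ae_a)$. The integers $c_2,\dots,c_k$ place the coordinates of degree one in the required intervals, and $c_1$ gives $\lambda$ its prescribed value.

For each basis element of degree $j\ge2$, fix by (A) an element of $\Gamma$ whose logarithm begins with it. Multiplication by an integer power of this element shifts the corresponding coordinate by that integer. It changes no other coordinate of degree at most $j$. We can therefore adjust the degrees $2,\dots,s$ in turn. Powers are computed from the finite series for $\exp$ and $\log$, so the time is bounded.

Thus $x\mapsto\lfloor x\rfloor$ is a bijection from $\Lambda$ to $\mathbb Z^D$. Since $A_1$ is unitriangular, $N\mapsto\lfloor A_1N\rfloor$ is a bijection of $\mathbb Z^D$. $\square$

**Proof of Lemma W2.** An excursion of length $L$ has count vector $L\tau+\bar u$, with $\bar u\in\ker\lambda$. By the renewal formula for stationary frequencies, $\mathbf E\bar u=0$.

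Write $A_\ell^{-1}\omega_i=1+\zeta_i$. The degree one part of $\zeta_i$ is $L_ie_1/\ell+\bar u_i/\sqrt\ell$. The rest is bounded by $CL_i^s/\ell$. Hence
$$\|\zeta_i\|_r\le C/\sqrt\ell,\qquad|\mathbf E\zeta_i|\le C/\ell.$$
The partial products $M_i=A_\ell^{-1}(\omega_1\cdots\omega_i)$ satisfy
$$M_i=1+\sum_{t\le i}M_{t-1}\mathbf E\zeta_t+\sum_{t\le i}M_{t-1}(\zeta_t-\mathbf E\zeta_t).$$
In degree $j$, the right side involves only parts of $M_{t-1}$ of degree below $j$. The last sum is a martingale. Induction on $j$ and the Burkholder–Davis–Gundy inequality give $\|\max_{i\le\ell}|M_i|\|_r\le C$.

A path of $\ell$ steps consists of an initial piece, at most $\ell$ complete excursions, and a final piece. The lengths of the two pieces have uniformly exponential tails. A piece of length $L$ contributes a factor of size at most $C(1+L)^s$. Hölder's inequality completes the proof of the first bound. The second follows from $|\Delta_tz|\le C\sqrt t\,|z|$ for $z\in I$ and $t\le1$. $\square$

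**Proof of Lemma F1.** Write $\eta=A_n^{\mathsf T}\xi$ with $\xi\in Q$. Split $\xi$ by degree into $\xi_1,\dots,\xi_s$, and put $H_j=|A_n^{\mathsf T}\xi_j|$. Steps 1 to 3 produce cancellation in a single degree. Step 4 removes the influence of the higher degrees.

*Step 1: brackets.* Let $j\ge2$ and $H_j\ge1$. Let $U_1,\dots,U_j$ be independent copies of $u(\omega_1\cdots\omega_\ell)$, and put
$$\vartheta=\xi_j\cdot[U_j,[\dots,[U_2,U_1]\dots]].$$
We claim that for some positive integer $\ell\le\lceil nH_j^{-1/s}\rceil$,
$$\mathbf E(1-\cos2\pi\vartheta)\ge c.\tag{4}$$

Consider a linear form with value $a$ on $e_1$ and restriction $\beta$ to $\ker\lambda$. Its second moment at $A_\ell^{-1}U_1$ equals
$$a^2(\mathbf EL)^2+\operatorname{Var}\big(aL/\sqrt\ell+\beta(\bar u)\big).$$
By (C), $\operatorname{Var}\beta(\bar u)\ge c|\beta|^2$. Since $\mathbf EL\ge1$ and $\operatorname{Var}L\le C$, the displayed expression is at least $c(a^2+|\beta|^2)$.

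Put $q(\ell)=|A_\ell^{\mathsf T}\xi_j|$. As the $U_i$ are independent and brackets span $\mathfrak g_j$, we obtain $\mathbf E\vartheta^2\ge cq(\ell)^2$. Lemma W2 gives $\mathbf E\vartheta^4\le Cq(\ell)^4$. Hence there is a constant $c_0\le1$ such that
$$\mathbf E(1-\cos2\pi\vartheta)\ge cq(\ell)^2\qquad\text{whenever }q(\ell)\le c_0.$$
The diagonal form of $\Delta_\ell$ shows that $q(\ell+1)\le2^sq(\ell)$, and that $q(\ell)\ge(\ell/n)^sH_j$ for $\ell\le n$. If $q(1)\le c_0$, the first $\ell$ with $q(\ell)\ge2^{-s}c_0$ therefore proves the claim.

If $q(1)>c_0$, some coordinate of $\xi_j$ has modulus between $c$ and $1/2$. By (A) and (C), the corresponding basis element is a fixed integer combination of brackets of count vectors of fixed excursions. The value of $\xi_j$ on one of these brackets is at distance at least $c$ from $\mathbb Z$. That bracket occurs with probability at least $c$, so (4) holds with $\ell=1$.

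*Step 2: rearrangement.* This step follows Diaconis and Hough (2021) and Hough (2019). Let $j\ge2$. From $w_1,\dots,w_j\in\Gamma$ and bits $\epsilon_2,\dots,\epsilon_j$, form a block $B$ as follows. Start with $w_1$. For $t=2,\dots,j$, multiply by $w_t$ on the right if $\epsilon_t=0$, and on the left if $\epsilon_t=1$.

Stage $t$ replaces $z$ by $zw_t+\epsilon_t[w_t,z]$. By induction,
$$B=\sum_{F\subseteq\{2,\dots,j\}}c_F\prod_{t\in F}\epsilon_t,\qquad c_F\in I^{|F|+1}\quad(F\ne\emptyset).$$
The coefficient of the full product is $[u(w_j),[\dots,[u(w_2),u(w_1)]\dots]]$ modulo $I^{j+1}$.

Take $m$ blocks $B_i$ with fixed constituents and independent fair bits $\epsilon_{i,t}$. Let $\vartheta_i$ be the value of $\xi_j$ on the bracket of block $i$. For fixed $\gamma_0,\dots,\gamma_m\in\Gamma$, put
$$\Omega=\xi_{\le j}\cdot X(\gamma_0B_1\gamma_1\cdots B_m\gamma_m).$$
By (B), $\Omega$ is the value at this product of a linear form that vanishes on $I^{j+1}$.

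Expand $\Omega$ in the bits. A monomial that contains every second index $t=2,\dots,j$ and involves two or more blocks comes from an element of $I^{j+1}$, and so disappears. Consequently $\Omega$ equals $\sum_i\vartheta_i\prod_t\epsilon_{i,t}$ plus terms that each omit one of the vectors $(\epsilon_{i,t})_{i\le m}$.

Apply the Cauchy–Schwarz inequality once for each of these $j-1$ vectors, introducing independent copies $\epsilon'_{i,t}$. The additional terms cancel, and
$$|\mathbf E\chi(\Omega)|^{2^{j-1}}\le\mathbf E\chi\Big(\sum_i\vartheta_i\prod_t(\epsilon_{i,t}-\epsilon'_{i,t})\Big)=\prod_{i=1}^m\big(1-2^{1-j}(1-\cos2\pi\vartheta_i)\big).\tag{5}$$

*Step 3: degree one.* The function $\xi_1\cdot X$ is additive on $\Gamma$. Form a matrix $P_\xi$ like $P$, but with each edge probability multiplied by $\chi(\xi_1\cdot X(\text{label}))$.

By (C), for each $a\ge2$ there are two closed paths at $o$ whose count vectors differ by $e_a'$. They have equal length, because $\lambda(e_a')=0$. Prefix a path from any given vertex to $o$, and pad with the loop. This gives two paths of a fixed length $\ell_0$ with the same endpoints, whose phases differ by $\xi_1\cdot e_a'\in[-\frac12,\frac12]$. Choosing the best $a$, we see that every absolute row sum of $P_\xi^{\ell_0}$ is at most $1-c|\xi_1|^2$. For $\xi_1\ne0$ and $\ell=\ell_0\lceil|\xi_1|^{-2}\rceil$, it follows that
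$$\max_{v'}\sum_{v''}|P_\xi^\ell(v',v'')|\le e^{-c}.\tag{6}$$

*Step 4: a short window.* Let $H=\max_jH_j$. We may assume that $H$ exceeds a large constant. Put $\theta_j=(8s)^{1-j}$. Take the largest $j$ with $H_j\ge H^{\theta_j}$, and set $R=H^{\theta_{j+1}}$. Since $H\le Cn^s$,
$$H_j\ge R^{8s},\qquad H_i\le R\quad(i>j),\qquad n\ge cR^8.$$

At the start of the infinite path, mark a window of $m=\lceil R\rceil$ consecutive blocks, with label products $B_1,\dots,B_m$.

- If $j\ge2$, a block consists of $j$ sub-blocks of $\ell$ excursions each, with $\ell$ as in (4). Rearrange the sub-blocks as in Step 2. This changes neither the law of the path nor the length of the window.
- If $j=1$, a block consists of $\ell$ steps, with $\ell$ as in (6). Recall that $H_1=\sqrt n\,|\xi_1|$.

In both cases $\ell\le CnR^{-8}$. The window thus contains at most $CnR^{-7}$ excursions or steps.

Fix $r\ge2$, and let $\mathcal E$ be the event that the window ends by time $n$. The inequalities of Minkowski and Markov give $\mathbf P(\mathcal E^c)\le CR^{-7r}$. On $\mathcal E$, write $S_n=WS'$ with $W=B_1\cdots B_m$. Off $\mathcal E$, put $S'=1$. By the strong Markov property and Lemma W2, every moment of $A_n^{-1}S'$ is bounded.

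By (B), $\xi_{>j}\cdot X(\gamma)=\phi(A_n^{-1}\gamma)$ for a linear form $\phi$ on $T$ of norm at most $CR$. On $\mathcal E$ we therefore have
$$\xi\cdot X_n=\xi_{\le j}\cdot X_n+\phi(A_n^{-1}S')+\Psi,\qquad\Psi=\phi\big(A_n^{-1}((W-1)S')\big).$$
Lemma W2 gives $\|\Psi\|_r\le CR\cdot R^{-7/2}\le CR^{-2}$. Replacing $\chi(\Psi)$ by its Taylor polynomial of degree $r-1$ changes the expectation by at most $CR^{-2r}$.

Since $I^{s+1}=0$, the element $W-1$ is the sum of the ordered products of between $1$ and $s$ of the elements $B_i-1$. The Taylor polynomial is thus a sum of at most $Cm^{sr}$ terms $\Theta$. Each satisfies $\|\Theta\|_2\le CR^r$, and depends only upon $S'$ and the blocks in a set $\mathcal J$ of size at most $sr$.

Fix one term. If $j\ge2$, condition on all sub-blocks before rearrangement, on the path after the window, and on the bits of the blocks in $\mathcal J$. If $j=1$, condition on the vertices at the block boundaries, on the path after the window, and on the blocks in $\mathcal J$. In either case this determines $\Theta$, $S'$ and the event $\mathcal E\cap\{V_n=v\}$.

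Let $\Pi$ be the modulus of the conditional expectation of $1_{\mathcal E}\,\chi(\xi_{\le j}\cdot X_n)$. For $j\ge2$, apply (5) to the blocks outside $\mathcal J$. Their $\vartheta_i$ are independent, so (4) gives
$$\mathbf E\,\Pi^{2^{j-1}}\le e^{-c(m-sr)}.$$
For $j=1$, $\Pi$ is the product, over the blocks outside $\mathcal J$, of the ratios $|P_\xi^\ell(v',v'')|/P^\ell(v',v'')\le1$, where $v',v''$ are the endpoints of the block. The Markov property and (6) give $\mathbf E\Pi^2\le\mathbf E\Pi\le e^{-c(m-sr)}$.

In both cases $\|\Pi\|_2\le Ce^{-cR}$, and the term contributes at most $\|\Theta\|_2\|\Pi\|_2$. Altogether,
$$|\varphi(\eta)|\le CR^{-2r}+CR^{(s+1)r}e^{-cR}.$$
Since $R\ge H^{\theta_{s+1}}$ and $r$ is arbitrary, the lemma follows. $\square$

**Proof of Lemma F2.** The expectation equals $\int_{\mathbb R^D}\hat\kappa(\eta/R)\varphi(\eta)\chi(-\eta\cdot y)\,d\eta$. Compare this with (1).

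The moment conditions give $|1-\hat\kappa(\eta/R)|\le C(|\eta|/R)^K$. By Lemma F1 with exponent $K+D+1$, the domain $A_n^{\mathsf T}Q$ contributes at most $CR^{-K}$ to the difference.

Outside this domain, $|\eta|\ge c\sqrt n$. Since $|\varphi|\le1$ and $|\hat\kappa_1(t)|\le C(1+|t|)^{-4r-1}$, the remaining contribution is at most $CR^D(R/\sqrt n)^{4r}\le CR^{-K}$. $\square$

**Proof of Lemma F3.** By (1) and Lemma F1, $f\le C$. So let $R=|y|$ be large. If $n\ge R^4$, Lemma F2 gives
$$f(v,x)\le CR^D\,\mathbf P\{|Y_n|\ge R/2\}+CR^{-K}.$$
If $n<R^4$, then $f(v,x)\le R^{4sD}\,\mathbf P\{|Y_n|\ge R\}$. In both cases, apply Lemma W2 with a sufficiently high moment. $\square$

**Proof of Lemma R1.** Let $x=x(N)$ with $N\in\mathrm{Box}_j\setminus\mathrm{Box}_{j-1}$. By (2), one iteration returns $(v,x)$ with probability
$$\frac1{|\mathcal V|}\cdot\frac{2^{-j}}{2^{(j+1)D}\prod_i\sigma^{\nu_i}}\cdot\frac{2^{(D+1)j}f(v,x)}{C^*}=\frac{\prod_i(\sqrt n/\sigma)^{\nu_i}}{2^D|\mathcal V|\,C^*}\;\mathbf P\{V_n=v,X_n=x\}.$$
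The factor in front does not depend upon $(v,x)$ and is at least $c$. $\square$

**Proof of Lemma E1.** Regard $\Phi$ as a function of the reciprocal square root of its argument. It is then defined at the nodes $z_0=\ell^{-1/2}$ and $z_i=1/(im^2)$, $1\le i\le r$. These lie in $[0,m^{-2}]$ and are at least $cm^{-2}$ apart. The interpolation error is the divided difference $\Phi[z_0,\dots,z_r]$ times $\prod_{i\ge1}(z_0-z_i)$. It therefore suffices to prove
$$|\Phi[z_0,\dots,z_r]|\le CMm^r.\tag{7}$$

*Moments of one block.* Let $t$ be a positive integer, let $\beta\in\{0,1\}$, and put $Z=A_t^{-1}\log S_{t+\beta}$. We claim that for any fixed monomial $Z^\alpha$ and any vertices $v',v''$,
$$\mathbf E_{v'}[Z^\alpha;\,V_{t+\beta}=v'']=\pi(t^{-1/2})+O(e^{-ct}),\tag{8}$$
where $\pi$ is a polynomial with bounded degree and coefficients.

The transition operator of $(V_t,\log S_t)$ acts on the functions on $\mathcal V\times\mathfrak g$ that are polynomials of at most a given weighted degree. Here a coordinate of $\mathfrak g_j$ has weight $j$. Multiplication by a fixed group element changes a monomial only by terms of lower weighted degree. The operator is therefore block triangular, with copies of $P$ on the diagonal.

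Its matrix has fixed size and bounded entries, and its eigenvalues other than $1$ have modulus at most $1-c$. Integrate the resolvent around $1$ and around the rest of the spectrum. This writes its $t$-th power as a polynomial in $t$ with bounded coefficients, plus $O(e^{-ct})$. Since $A_t^{-1}=\Delta_{1/t}A_1^{-1}$, we obtain (8) with a Laurent polynomial $\pi$. By Lemma W2 the left side is bounded as $t\to\infty$, so $\pi$ has no negative powers.

*Block operators.* Let $x*x'=\log(\exp x\exp x')$, a polynomial map on $\mathfrak g\times\mathfrak g$. For a function $\psi$ on $\mathcal V\times\mathfrak g$, define
$$\mathcal T_\beta(z)\psi(v',x)=\mathbf E_{v'}\,\psi\big(V_{t+\beta},\,x*\Delta_{1/m}Z\big),\qquad z=t^{-1/2}.$$
Let $\psi_0(v',x)=1_{\{v'=v\}}\,g(x)$, where $g$ ignores the $e_1$ coordinate. By the Markov property,
$$\Phi(t)=\big(\mathcal T_1(z)^b\,\mathcal T_0(z)^{m-b}\psi_0\big)(o,0).\tag{9}$$

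Let $\|\psi\|_{a,p}$ be the supremum of $(1+|x|)^{-p}|\partial^\alpha\psi(v',x)|$ over all $v'$, $x$ and $|\alpha|\le a$. Say that an operator $\mathcal T$ has *loss* $q$ if for all $a,p$ there are $p',C$, independent of $m,b,\ell$, such that
$$\|\mathcal T\psi\|_{a,p'}\le C\|\psi\|_{a+q,p}.$$
Losses add when a bounded number of operators are composed.

A product of at most $m$ block operators at one node has loss $0$. Indeed, it averages $\psi$ over right translations by $A_{mt}^{-1}\log S_{t'}$ for some $t'\le2mt$. This variable has bounded moments by Lemma W2, and $*$ is polynomial.

Next, a divided difference of $\mathcal T_\beta$ of order $q$, where $1\le q\le r$, has loss $4q$. To see this, expand $\psi(v'',x*x')$ in $x'$ to degree $4q-1$, and substitute $x'=\Delta_{1/m}Z$.

- The coefficients of the expansion are differential operators in $x$ with polynomial coefficients, applied to $\psi$.
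- By (8), the expectations of the monomials in $x'$ are polynomials in $z$, whose divided differences are bounded, plus errors $O(e^{-cm^4})$.
- Since $|x'|\le C|Z|/\sqrt m$, the expected Taylor remainder has $\|\cdot\|_{a,p'}$ norm at most $Cm^{-2q}\|\psi\|_{a+4q,p}$.

A divided difference of order $q$ at our nodes magnifies the errors and the remainder by at most $Cm^{2q}$. Both stay bounded, as claimed.

*Conclusion.* The Leibniz rule for divided differences holds for operator-valued functions:
$$(F_1\cdots F_m)[z_0,\dots,z_r]=\sum_{0=i_0\le\dots\le i_m=r}F_1[z_{i_0},\dots,z_{i_1}]\cdots F_m[z_{i_{m-1}},\dots,z_{i_m}].$$
Apply it to (9). There are $\binom{m+r-1}r\le m^r$ terms. Each contains at most $r$ divided differences of positive order, and their orders sum to $r$. The other factors form at most $r+1$ runs, each at a single node. Every term therefore has loss $4r$. Since $\|\psi_0\|_{4r,0}\le M$, this proves (7). $\square$

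**Proof of Lemma E3.** Both $|U-U_i|$ and $|\alpha-\alpha_i|$ are at most $2^{-i}$, so any decision is correct. Round $i$ fails to decide only if $|U-\alpha|\le2^{2-i}$. Given $v,J,N$, this has probability at most $2^{3-i}$.

By Lemma E2, round $i$ costs at most $C2^{i/2}2^{J/2}$. The expected cost of one iteration of the rejection method is thus at most
$$C\sum_{j\ge1}\sum_{i\ge1}2^{-j}2^{-i}\,2^{i/2}2^{j/2}<\infty.\tag{10}$$
Lemma R1 and Wald's identity finish the proof. $\square$

**Proof of Theorem 1.** We make three reductions.

First, replace each vertex $v$ by the pairs $(v,\varrho)$, where $\varrho$ is a coset representative of $G_0$. An edge from $v$ to $v'$ with label $g$ becomes an edge from $(v,\varrho)$ to $(v',\varrho')$ with label $g_0\in G_0$, where $\varrho g=g_0\varrho'$. Start at $(o,1)$ and keep the reachable pairs. The new graph is strongly connected, because any path from $o$ can be closed and then repeated until its label lies in $G_0$. The original product is the new product times the final representative.

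Second, let $d$ be the length of a closed path at the starting vertex. Use the paths of length $d$ as edges, again keeping the reachable vertices. Closing a path and repeating it $d$ times shows that this graph is strongly connected. It has a loop at the start, and its edge probabilities are at least $\delta^d$. We generate $\lfloor n/d\rfloor$ of its steps at once, and simulate the remaining original steps directly.

Third, let $s\ge1$ be at least the class of $G_0$, and choose a spanning tree. Let $t(v)$ be the label product along the tree path from the start to $v$, with labels inverted on reversed edges. For the non-tree edge $a$ from $v$ to $v'$ with label $g_a$, send $\exp e_a$ to $t(v)g_at(v')^{-1}$. This defines a homomorphism $\iota:\Gamma\to G_0$, which acts on logarithms as a fixed rational linear map. The required product is $\iota(S_n)t(V_n)$. It is computed from $(V_n,X_n)$ in bounded time, so Lemma E3 proves the assertion for the real model.

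For the word model, $\tau$ and $A_1$ are fixed and rational. Take $\sigma$ to be a power of two. Then $N$ is a string of fair bits, and $x(N)$ has bounded denominators and $O(J+\log n)$ bits. It is computed exactly in $O(J^2)$ word operations. Choices with fixed rational probabilities take bounded expected time. The digits of $U$ are drawn as needed. An accepted output has $O(\log(n+2))$ bits, so the final conversion takes bounded time.

It remains to evaluate $f$ with an additional rounding error of at most $\varepsilon$, where $\varepsilon\le2^{-J}$. Keep $w$ binary places, with $w$ a large constant multiple of $\log(2/\varepsilon)$. Rounding errors in the tables merely add, because a transition step does not increase the $\ell^1$ norm.

The other inputs are the coordinates of $y$ and of the rescaled table points, the number $m^2/\sqrt\ell$, and, in the first branch, $d_n$. Up to sign, each is the square root of a rational number of size at most $\varepsilon^{-C}$, whose numerator and denominator have $O(w+\log n)$ bits. One long division and a bisection give it to $w$ places, in a number of word operations polynomial in $w$.

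The result is a continuous piecewise polynomial function of these inputs and the table entries. Its Lipschitz constant on the relevant range is at most $\varepsilon^{-C}$. So $w$ places suffice, and we call the procedure with half the required tolerance. The costs in (10) are multiplied by a polynomial in $i+j$, and the sum still converges. $\square$

**Proof of Theorem 2.** Theorem 1 shows that (a) implies (b). Each operation draws $O(\log(n+2))$ bits, so (b) implies (c).

Assume (c), and let $G$ be the group generated by the support. The entropy of the output is at most the expected number of bits used (Knuth and Yao, 1976). Let $\tilde\mu$ be the average of $\mu$ and the point mass at the identity. The law $\tilde\mu^{*n}$ is a mixture of $\mu^{*0},\dots,\mu^{*n}$, so its entropy is also $O(\log(n+2))$. By Jensen's inequality,
$$a_n:=\sum_g\tilde\mu^{*n}(g)^2\ge(n+2)^{-C}.$$
Since $a_0=1$, some $i<n$ satisfies $a_i-a_{i+1}\le Ca_i\log(n+2)/n$.

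Put $\psi=\tilde\mu^{*i}$, and let $\psi_g$ be its right translate by $g$. In $\ell^2(G)$,
$$a_i-a_{i+1}=\tfrac12\sum_{g,g'}\tilde\mu(g)\tilde\mu(g')\,\|\psi_g-\psi_{g'}\|^2.$$
Hence $\|\psi_g-\psi\|^2\le Ca_i\log(n+2)/n$ whenever $g$ or $g^{-1}$ is in the support of $\mu$.

Take $n=r^3$ with $r$ large. By the triangle inequality, every $g$ in the ball of radius $r$ satisfies $\|\psi_g-\psi\|^2\le a_i$, that is, $\langle\psi_g,\psi\rangle\ge a_i/2$. But $\sum_{g\in G}\langle\psi_g,\psi\rangle=1$. The ball therefore has at most $2/a_i\le2(r^3+2)^C$ elements. A finitely generated group of polynomial growth is virtually nilpotent (Gromov, 1981), which gives (a). $\square$

**Proof of Theorem 3.** Use one vertex with $k$ loops of probabilities $n_a/n$. The automorphism of $T$ that sends $\exp e_a$ to $1+e_a$ turns the coefficients of $S_n$ into the subsequence counts. Given that the letter counts are $n_1,\dots,n_k$, the word is uniform. This condition says that the degree one part of $X_n$ is zero.

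Since $n\tau$ is an integer vector, $x(N)$ and $N$ agree in degree one. Run the rejection method with these $k-1$ coordinates of $N$ set to zero, and with $D-k+1$ in place of $D$ in the acceptance ratio. By (2), the ratio is still at most $1$.

The computation in the proof of Lemma R1 shows that the output has the conditional law. It also shows that one iteration succeeds with probability at least
$$c\,n^{(k-1)/2}\,\frac{n!}{n_1!\cdots n_k!}\prod_{a=1}^k\Big(\frac{n_a}n\Big)^{n_a}.$$
By Stirling's formula this is at least $c$. The bound (10) is unchanged. $\square$
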